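# On the Largest Information Content of the Edges of a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the number of samples needed to learn the structure of a Bayesian Network (BN) depend on its *information content*: the smallest mutual information across an edge, under any conditioning. We ask how large this quantity can be when the structure is given and the parameters are chosen as favorably as possible. For binary variables and maximal degree $\Delta$, the chain rule limits it to $1/\Delta$ bits. We show that every structure of bounded in-degree attains this limit up to a constant factor. The complete graph attains it with the exact constant, asymptotically, by means of a randomized Zipf law. There are, however, structures for which no parametrization comes within any prescribed constant factor of the limit.

## 1 Introduction

An edge of a Bayesian Network (BN) can be detected only through the dependence it creates, and conditioning on other variables may weaken that dependence. Zuk et al. (2006) therefore expressed their error bounds in terms of the information content $IC_B$ of a network $B$, the least conditional mutual information between the two ends of an edge. Brenner and Sontag (2013) use a related edge strength. For Gaussian networks, the strong faithfulness assumption plays a similar role (Zhang and Spirtes 2003; Kalisch and Bühlmann 2007).

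Earlier studies of such assumptions concern *typical* parameters. Almost all parameters are faithful, so that $IC_B>0$ (Meek 1995; see Boeken et al. 2024 for extensions), yet a large fraction of Gaussian parameters violate strong faithfulness (Uhler et al. 2013). We consider the *best* parameters, a question we have not found treated in this literature: how strong can all the edges of a given structure be at the same time?

A binary variable with $\Delta$ neighbors has one bit to divide among them. Dividing it evenly is not straightforward. An edge with information $1/\Delta$ needs a correlation of order at least $\Delta^{-1/2}$, and at that strength the other paths between its ends can cancel it. Making all interactions weak enough to exclude this gives only order $\Delta^{-2}$. We prove three results:

1. Every structure with at most $k$ parents per node admits information content of order $1/(k\Delta)$. For fixed $k$ this is optimal.
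2. For the complete graph on $n$ nodes, the optimum is $(1+o(1))/n$ bits.
3. For every $\varepsilon>0$ there is a structure whose optimum is below $\varepsilon/\Delta$.

The second result also concerns the pinning, or correlation rounding, lemma (Montanari 2008; Raghavendra and Tan 2012). By that lemma, conditioning on fewer than $m$ variables can bring the information in an *average* pair down to $1/m$ bits. Jain et al. (2019) showed that the resulting bound on the average covariance has the right order. We show that the information bound is sharp, including its constant, for *every* pair and *every* conditioning set simultaneously.

Section 2 contains definitions and standard tools. Section 3 proves the three results, and section 4 describes what remains open.

## 2 Preliminaries and Definitions

A BN is a pair $B=\langle G,\Theta\rangle$, where $G=\langle V,E\rangle$ is a directed acyclic graph (DAG) and $\Theta$ lists the conditional probabilities of each random variable (r.v.) given its parents. Unless stated otherwise, the r.v.s are binary. Logarithms are natural, and $E\neq\emptyset$. Following Zuk et al. (2006), let

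$$IC_B=\min_{(i,j)\in E}\ \min_{S\subseteq V\setminus\{i,j\}} I(X_i;X_j|X_S).$$

We study

$$IC^*(G)=\max_\Theta IC_{\langle G,\Theta\rangle}.$$

$IC_B$ is continuous in $\Theta$, and the strictly positive parametrizations for which $G$ is a perfect map are dense (Meek 1995). Restricting to them does not change the supremum.

Let $A$ be the adjacency matrix of the skeleton of $G$, let $\Delta$ be its maximal degree, and let $\lambda=\|A\|$ be its largest eigenvalue. Always $\lambda\le\Delta$. If each node has at most $k$ parents, the directed adjacency matrix has row sums at most $\Delta$ and column sums at most $k$, so

$$\lambda\le 2\sqrt{k\Delta}. \tag{1}$$

**Proposition 1** $IC^*(G)\le(\log 2)/\Delta$.

**Proof** If $j_1,..,j_\Delta$ are the neighbors of $i$, then $\sum_t I(X_i;X_{j_t}|X_{j_1},..,X_{j_{t-1}})\le H(X_i)\le\log2$. ∎

If the r.v.s could have many states and only their entropies were limited to $\log 2$, this bound would be attained on every DAG. Give each edge an independent r.v. of entropy $(\log2)/\Delta$, and let each node hold the r.v.s of its edges. Any further obstruction must therefore use the number of states.

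### 2.1 Information and Covariance Bounds

For two bits with joint table $p$ and correlation $\rho$, Pinsker's inequality and the $\chi^2$ bound give

$$8(\det p)^2\le I\le\rho^2. \tag{2}$$

The entropy of a bit with mean $x$ is at most $2\sqrt{x(1-x)}$. Hence, for a bit $X$ and any discrete $Z$,

$$H(X|Z)\le\sum_z\sqrt{P(z|X=0)P(z|X=1)}. \tag{3}$$

The next lemma is the covariance estimate of Föllmer (1982), with an operator norm condition as in Hayes (2006). For a function $f$ of $\pm1$ variables, let $\delta_a(f)$ be half the largest change in $f$ caused by flipping $x_a$.

**Lemma 1** *Let $\mathcal H$ be smooth on $[-1,1]^n$, with $|\partial_a\partial_b\mathcal H|\le C_{ab}$ for $a\ne b$. Assume that $C$ is symmetric, has nonnegative entries, and satisfies $\|C\|<1$. Under the distribution proportional to $e^{\mathcal H}$ on $\{\pm1\}^n$,*

$$|\mathrm{Cov}(f,g)|\le\delta(f)^T(I-C)^{-1}\delta(g).$$

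**Proof** Let $\mathsf K_a$ be the expectation given all variables except $x_a$, and let $\mathsf K=\frac1n\sum_a\mathsf K_a$. Flipping $x_b$ changes the conditional probability of $x_a=1$ by at most $C_{ab}$. Thus $\delta_a(\mathsf K_ag)=0$ and $\delta_b(\mathsf K_ag)\le\delta_b(g)+C_{ab}\delta_a(g)$, which gives

$$\delta(\mathsf K^tg)\le\big(I-(I-C)/n\big)^t\delta(g).$$

Also $|E[f(g-\mathsf K_ag)]|\le\delta_a(f)\delta_a(g)$. Apply these bounds to $\mathrm{Cov}(f,g)=\sum_{t\ge0}E[f(I-\mathsf K)\mathsf K^tg]$ and sum the series. ∎

We also need a standard multivariate form of the pinning lemma.

**Lemma 2** *Let $u_1,..,u_b$ be r.v.s with at most $\Lambda$ values each, and let $R+k\le b$. There is a set $Z$ of fewer than $R$ indices such that, for a uniformly random $k$-set $L$ disjoint from $Z$,*

$$E_L\Big[\sum_{a\in L}H(u_a|u_Z)-H(u_L|u_Z)\Big]\le \frac{k^2\log\Lambda}{R}.$$

**Proof** Let $e_t$ be the average entropy of one r.v. given $t$ others. This sequence is non-increasing and lies in $[0,\log\Lambda]$, so $e_t-e_{t+k}\le k(\log\Lambda)/R$ for some $t<R$. Averaged over sets $Z$ of size $t$, the left side equals $\sum_{s<k}(e_t-e_{t+s})$. ∎

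## 3 Maximizing the Information Content

### 3.1 Graphs with Few Parents

We give each edge a weight larger than the total weight of the other walks between its ends. The idea of bounding dependence by sums over walks is familiar from Gaussian models (Malioutov et al. 2006). For a matrix $W$, put

$$C=W+W^2,\qquad \mathcal R(W)=W^2+C(I-C)^{-1}C.$$

**Lemma 3** *There is a symmetric nonnegative matrix $W$, supported on the skeleton, with $\|W\|\le1/5$ and $W_{ij}=\mathcal R(W)_{ij}+1/(12\lambda)$ on every edge.*

**Proof** Start from $0$ and iterate $W\mapsto A/(12\lambda)+A\circ\mathcal R(W)$, where $\circ$ is the entrywise product. $\mathcal R$ is a power series with nonnegative coefficients, so the iterates increase entrywise. Setting entries of a nonnegative matrix to zero does not increase its norm. Hence, if $\|W\|\le0.2$, then $\|C\|\le0.24$ and the next iterate has norm at most

$$\tfrac1{12}+0.04+0.24^2/0.76<0.2.$$

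The iterates therefore converge to a fixed point. ∎

**Theorem 1** *Every DAG satisfies $IC^*(G)\ge1/(1200\lambda^2)$. In particular, if every node has at most $k$ parents, then*

$$\frac1{4800\,k\Delta}\le IC^*(G)\le\frac{\log2}{\Delta}.$$

**Proof** Use the values $\pm1$, and take $W$ from lemma 3. Set

$$h_j=\sum_{a\in Pa(j)}W_{aj}x_a,\qquad P(x_j|x_{Pa(j)})=\frac{e^{x_jh_j}}{2\cosh h_j}.$$

The formula for $\mathcal H=\log P$ extends to $[-1,1]^n$. For $a\ne b$,

$$\partial_a\partial_b\mathcal H=W_{ab}-\sum_{l:\,a,b\in Pa(l)}\frac{W_{al}W_{bl}}{\cosh^2h_l}\in\big[W_{ab}-(W^2)_{ab},\,W_{ab}\big].$$

So lemma 1 applies with $C=W+W^2$. It still applies after some coordinates are fixed, since passing to a principal submatrix of $C$ only decreases the entries of $\sum_t C^t$.

Fix an edge $(i,j)$, a set $S$ and values $x_S$. Let $\mathcal Z(x_i,x_j)$ be the sum of $e^{\mathcal H}$ over the remaining variables. Since $\delta_a(\partial_i\mathcal H)\le C_{ia}$, lemmas 1 and 3 give

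$$\partial_i\partial_j\log\mathcal Z=E[\partial_i\partial_j\mathcal H]+\mathrm{Cov}(\partial_i\mathcal H,\partial_j\mathcal H)\ge W_{ij}-\mathcal R(W)_{ij}=\frac1{12\lambda}.$$

Integrating over $[-1,1]^2$ shows that the conditional table $p$ of $(X_i,X_j)$ has log odds ratio $\omega\ge1/(3\lambda)$. Let $\Pi$ be the product of its four entries. Then $\det p=2\sqrt\Pi\sinh(\omega/2)\ge\omega\sqrt\Pi$. By eq. 2 and Jensen's inequality,

$$I(X_i;X_j|X_S)\ge\frac8{9\lambda^2}\exp(E\log\Pi). \tag{4}$$

By Jensen's inequality again, $E\log\Pi$ is smallest for $S=V\setminus\{i,j\}$. Let $D_i,D_j,D_{ij}$ be the expected decreases in $\mathcal H(X)$ when the indicated coordinates are flipped. For this $S$,

$$E\log\Pi=-4H(X_i,X_j|X_S)-D_i-D_j-D_{ij}.$$

The factor of node $i$ contributes $2E[h_i\tanh h_i]\le2Eh_i^2$ to $D_i$. By symmetry $Eh_i=0$, so lemma 1 gives $Eh_i^2\le\sum_{a\in Pa(i)}W_{ai}^2/0.76$. A child $l$ contributes the relative entropy between two laws whose fields differ by $2W_{il}$, which is at most $2W_{il}^2$. Thus

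$$D_i\le2\|W\|^2/0.76<0.11.$$

The same holds for $D_j$, and $D_{ij}\le D_i+D_j+4C_{ij}\le1.18$. Hence $E\log\Pi\ge-\log256-1.4$. Eq. 4 now proves the first claim, and eq. 1 gives the second. ∎

In this construction $|h_j|\le\sqrt k/5$. For fixed $k$, the conditional probabilities are thus bounded away from zero, uniformly in the size of the network.

### 3.2 Complete Graphs

For the complete graph $\lambda=n-1$, and theorem 1 gives only order $n^{-2}$. Here every distribution is allowed, and we use a different mechanism. We place atoms of weight $1/r$ at random strings. Given $t$ r.v.s, the dependence of a further pair is supplied by atoms of rank roughly $2^t$, and Zipf's law gives all these scales equal mass. Random sparse supports at a single scale were used by Buzzi and Zambotti (2012) to maximize averages of mutual informations.

For a nonnegative $2\times2$ table $p$ with total $|p|$, let $\phi(p)$ be $|p|$ times the mutual information of $p/|p|$. With $\psi(x)=x\log x$,

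$$\phi(p)=\sum\psi(\text{entries})-\sum\psi(\text{row sums})-\sum\psi(\text{column sums})+\psi(|p|). \tag{5}$$

This function is nonnegative, continuous and homogeneous of degree one. Put $\phi_0(u)=\phi(1+u,1,1,1)$.

**Lemma 4** $\int_0^\infty\phi_0(1/x)\,dx=(\log2)^2$.

**Proof** We have $\phi_0(0)=0$ and $\phi_0'(u)=e(u)-e(u/2)$, where $e(u)=\log\frac{1+u}{2+u}$. This derivative vanishes at $0$ and at $\infty$. Substituting $u=1/x$ and integrating by parts gives the Frullani integral

$$\int_0^\infty\frac{e(u)-e(u/2)}u\,du=\big(e(\infty)-e(0)\big)\log2=(\log 2)^2.\qquad∎$$

**Theorem 2** *Let $m\to\infty$ and $m<n\le2^m$. There is a strictly positive distribution on $\{0,1\}^n$ such that*

$$I(X_i;X_j|X_S)\ge(1-o(1))\frac{\log2}m$$

*for all $i\neq j$ and all sets $S$ of fewer than $m$ other indices. Consequently, the complete DAG on $n$ nodes has $IC^*=(1+o(1))(\log2)/n$.*

**Proof** Let $U$ be the law of $n$ tosses of a coin whose bias $\theta$ is uniform on $[0,1]$. Let $\omega_r$ be independent uniform strings, and define the measure

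$$\mu=m^{2/3}U+\sum_{m^6<r\le2^{m+m^{3/4}}}\frac1r\,\delta_{\omega_r}.$$

Its total mass is $|\mu|=(1+o(1))m\log2\le m$. Our distribution is $\mu/|\mu|$.

Fix $(i,j,S)$ and put $t=|S|$. Each value of $X_S$ determines a table of $\mu$-masses for $(X_i,X_j)$. Let $F$ be the sum of $\phi$ over these $2^t$ tables, so that $I(X_i;X_j|X_S)=F/|\mu|$. There are at most $2^{m(m+1)}$ triples $(i,j,S)$. It therefore suffices to show, uniformly over them, that $F\ge(\log2)^2-o(1)$ except with probability $e^{-\Omega(m^3)}$.

*Case 1: $t\le8\log_2m$.* Consider the table $p$ at $X_S=0$. By Hoeffding's inequality, each entry is within $1/m$ of its mean, except with probability $2e^{-2m^4}$. The mean table $\bar p$ comes from a mixture of coins. Its mixing measure $\nu$ is $m^{2/3}d\theta$ plus an atom at $1/2$, so

$$\frac{\det\bar p}{|\bar p|}=\min_c\int(\theta-c)^2(1-\theta)^t\,d\nu\ge\frac{m^{2/3}}{(t+2)^2(t+3)}.$$

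The partial derivatives of $\det p/|p|$ lie in $[-1,1]$, so passing from $\bar p$ to $p$ costs at most $4/m$. By eq. 2,

$$F\ge\frac8m\Big(\frac{\det p}{|p|}\Big)^2=\Omega\big(m^{1/3}/\log^6m\big)\to\infty.$$

*Case 2: $8\log_2m<t<m$.* An atom falls in a given entry with probability $\alpha=2^{-t-2}$. Call it heavy if $r\le1/(\alpha\sqrt m)$, and light otherwise. Let $y$ be the expected light mass in an entry. Then

$$\alpha m^{3/4}/2\le y\le\alpha m,$$

and the variance of that mass is at most $2\alpha^2\sqrt m=o(y^2)$. Since $m^{2/3}=o(y/\alpha)$, all but a fraction $o(1)$ of the tables receive mass $o(y)$ from the term $m^{2/3}U$. Fix such a table and a constant $K$.

For large $m$, every $r$ with $1/K\le ry\le K$ is the rank of a heavy atom. The expected number of heavy atoms in the table is at most $4/\sqrt m$. So with probability $(1-o(1))4\alpha$, atom $r$ is the only heavy atom in the table and all four light masses are $(1+o(1))y$. On this event,

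$$\phi=y\big(\phi_0(1/(ry))+o(1)\big).$$

These events are disjoint for different $r$. Summing over $r$ and over the $1/(4\alpha)$ tables gives a Riemann sum of mesh $y\to0$, and hence

$$EF\ge\int_{1/K}^K\phi_0(1/x)\,dx-o(1).$$

As $K$ is arbitrary, lemma 4 gives $EF\ge(\log2)^2-o(1)$.

Moving atom $r$ changes at most eight terms in eq. 5, each by at most $(1+\log m+\log r)/r\le m/r$. The squares of the resulting bounds $8m/r$ sum to at most $64m^{-4}$. By McDiarmid's inequality,

$$P(F\le EF-m^{-1/2})\le e^{-m^3/32}.$$

This proves the first claim. For the second, take $m=n-1$ and use proposition 1. ∎

### 3.3 Graphs for which the Bound is not Attainable

We now construct a DAG in which some edge can be nearly cancelled, whatever the parameters. It has independent *sources*, many *mixers* with few sources as parents, and a few *probes* with many sources as parents. Observing a mixer opens paths between its parents, and so shifts the correlation of a source with a probe. We show that some set of mixers shifts this correlation almost to zero, and that the shift hardly depends on the observed values.

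#### 3.3.1 Treatment of a Single Block

In the next lemma, $L$ stands for the parents of a mixer and $J$ for those of a probe. The numbers $w$ and $v$ will be their Fourier coefficients. The quantity $w_is_i$ will be the shift caused by a mixer, and $\kappa_i$ will measure its dependence on the observed value.

**Lemma 5** *For all $\beta,M,\eta>0$ there are $K$ and integers $2\le k<b$, $1\le h<b$ with the following property. Let $L$ and $J$ be independent uniform subsets of $\{1,..,b\}$ of sizes $k$ and $h$. Let $w_a,w_{aa'}$, for distinct $a,a'\in L$, be real functions of $L$. Let $v_a$ be real functions of $J$ that vanish for $a\notin J$. Assume that $w_a^2\ge\beta$ on $L$, that $v_a^2\ge\beta$ on $J$, and that*

$$E\sum_{a\in J}v_a^2\le Mh,\qquad E\sum_{a\in L}\Big(w_a^2+\sum_{a'}w_{aa'}^2\Big)\le Mk. \tag{6}$$

*For $i\in L$ put*

$$s_i=\sum_{a\in L\setminus i}w_av_a,\qquad \kappa_i=\sum_{a\in L\setminus i}w_{ia}v_a.$$

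*Call $(L,J)$ good if $|w_i|,|v_i|\le K$ and $|\kappa_i|\le\eta$ for all $i\in L\cap J$. Then*

$$E\Big[1_{\rm good}\sum_{i\in L\cap J}(v_iw_is_i)_+\Big]\ge4E|L\cap J|.$$

**Proof** We choose a large integer $m$, then $K=\sqrt{10mM}$, then a large $k\ge2m$, and finally a large multiple $b$ of $k$. Put $\theta=m/k$ and $h=\theta b$, so that $E|L\cap J|=m$.

Let $\mathcal A$ be the event that $|w_i|,|v_i|\le K$ on $L\cap J$. By eq. 6, $P(\mathcal A^c)\le2mM/K^2=1/5$. Write $z_a=w_av_a$ and

$$\Phi=1_{\mathcal A}\sum_{i\in L}(z_is_i)_+.$$

*Step 1: independent coefficients.* Suppose for now that $L$ is fixed and the $v_a$, $a\in L$, are independent, each nonzero with probability $\theta$. Suppose also that $P(\mathcal A)\ge1/2$. The probabilities that the individual coordinates violate $\mathcal A$ then sum to at most $\log 2$.

Condition on $\mathcal A$. The $z_a$ remain independent, with $|z_a|\in\{0\}\cup[\beta,K^2]$. Their probabilities of being nonzero are at most $\theta$ and sum to at least $m-1$. For an independent copy $z'$, symmetrization and Khintchine's inequality give

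$$E|s_i|\ge c\,E\Big(\sum_{a\ne i}(z_a-z_a')^2\Big)^{1/2}\ge c'\beta\sqrt m,$$

with absolute constants $c,c'>0$. The last step holds because the number of $a\neq i$ with exactly one of $z_a,z_a'$ nonzero is a sum of independent indicators with mean at least $m-2$. Moreover,

$$\sum_iE[z_is_i]\ge-\sum_a(Ez_a)^2\ge-m^2K^4/k.$$

Use $x_+=(|x|+x)/2$ and remove the conditioning. For large $m$, and then large $k$,

$$E\Phi\ge\tfrac14\big(c'\beta^2(m-1)\sqrt m-m^2K^4/k\big)\ge12m.$$

*Step 2: reduction to step 1.* Round each $v_a$ with $\sqrt\beta\le|v_a|\le K$ to a finite net of that range. Replace values with $|v_a|>K$ by $2K$, and keep the zeros. Call the results $u_a$. The event $\mathcal A$ is unchanged. We choose the net so fine that $\Phi$ changes by at most $m/2$. The number $\Lambda$ of values does not depend on $b$.

Apply lemma 2 with $R=\lfloor\sqrt b\rfloor$ to obtain a set $Z$. Since $\sum_aH(1_{a\in J})-H(J)\le\log(b+1)$,

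$$\sum_aI(1_{a\in J};u_Z)\le\log(b+1)+R\log\Lambda=o(b).$$

Also, $L$ misses $Z$ with probability $1-o(1)$ as $b\to\infty$. By Pinsker's inequality, the law of $u_L$ given $(L,u_Z)$ is therefore within $o(1)$, in expected total variation, of a product law whose coordinates are nonzero with probability exactly $\theta$.

Under the mixture of these product laws, $P(\mathcal A^c)\le1/4$ for large $b$. So components of total weight at least $1/2$ satisfy the assumptions of step 1. Since $0\le\Phi\le k^2K^4$, the original coefficients satisfy

$$E\Phi\ge6m-m/2-o(1)\ge5m.$$

*Step 3: the condition on $\kappa$.* By Markov's inequality, Cauchy–Schwarz and eq. 6,

$$P(\mathcal A,\text{ not good})\le\frac K\eta\,E\sum_{i\ne a\in L\cap J}|w_{ia}|\le\frac K\eta\,\theta^2k\sqrt{Mk}=\frac{Km^2}\eta\sqrt{\frac Mk}.$$

Furthermore $\Phi\le K^4|L\cap J|^2$, and $E|L\cap J|^4=O(m^4)$ uniformly in $k$ and $b$. For large $k$, Cauchy–Schwarz shows that the pairs which are not good contribute at most $m$ to $E\Phi$. ∎

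#### 3.3.2 Treatment of the Whole Network

**Theorem 3** *For every $\varepsilon>0$ there is a DAG with $IC^*(G)\le\varepsilon/\Delta$.*

**Proof** Let $\beta=\min(\varepsilon,1)/3$. The constants $M$ and $\eta$, specified below, depend on $\beta$ alone, as do constants written $C_\beta$. Take $K,k,h,b$ from lemma 5. Let $q$ be a large prime. The symbols $O$ and $o$ refer to $q\to\infty$, uniformly in the parametrization. Put

$$d=hq,\qquad r=\Big\lfloor d\Big/\tbinom{b-1}{k-1}\Big\rfloor\le q.$$

The sources are the elements of $\{1,..,b\}\times\mathbb Z_q$. A *block* is a set $\{(s,x+sy):1\le s\le b\}$ with $x\in\mathbb Z_q$ and $1\le y\le r$. There are $rq=\Theta(q^2)$ blocks. Each source lies in $r$ of them, and two blocks share at most one source. Add the following nodes:

- for each $k$-subset of each block, a mixer with that set of parents;
- for each $h$-set $J\subset\{1,..,b\}$, a probe with the $d$ parents $J\times\mathbb Z_q$;
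- for each source, mixer and probe, $d$ leaves having it as their only parent.

For large $q$, each source has the same number $d'\in[d/2,d]$ of mixer children, and $\Delta\le3d$. We assume that some parametrization has $IC_B\ge\beta/d$, and derive a contradiction.

*Step 1: bounds on the coefficients.* Apply the chain rule to the leaves of a node. It shows that every non-leaf r.v. has entropy at least $\beta$ given all other non-leaf r.v.s. In particular, it takes each value with probability at least some $p_0=p_0(\beta)>0$.

Let $\xi_a,\chi_l,\zeta_J$ be the sources $X_a$, mixers $Y_l$ and probes $Y_J$, scaled to mean zero and variance one. They are bounded by $C_\beta$. Let $g_l$ and $f_J$ be the expectations of $\chi_l$ and $\zeta_J$ given the sources. Expand them in the orthonormal basis $\prod_{a\in\mathcal S}\xi_a$, and put

$$w_{la}=\sqrt d\,\hat g_l(a),\qquad w_{laa'}=\sqrt d\,\hat g_l(\{a,a'\}),\qquad v_{Ja}=\sqrt d\,\hat f_J(a).$$

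By eq. 2, $w_{la}^2\ge\beta$ and $v_{Ja}^2\ge\beta$ on the edges. By Parseval's identity, $v_{Ja}^2$ averages at most $1$ over the parents of each probe.

Fix a source $i$ and a block $Q\ni i$. Define

$$\tau_Q=\tfrac12\sum_l\big(P(Y_l=1|X_i=1,X_{Q\setminus i})-P(Y_l=1|X_i=0,X_{Q\setminus i})\big)^2,$$

where the sum is over the mixers of $Q$. For different $Q\ni i$ these r.v.s are independent. Two Bernoulli laws with means $p,p'$ have Bhattacharyya coefficient at most $e^{-(p-p')^2/2}$. Eq. 3, applied to $X_i$ given the other sources and the mixers, therefore gives $\beta\le\prod_QEe^{-\tau_Q}$. Hence

$$\sum_{Q\ni i}E\min(\tau_Q,1)\le2\log(1/\beta).$$

Every configuration of a block has probability at least $p_0^b$. So only $O(1)$ blocks through $i$ have $\max\tau_Q>1$. Discard these for every $i$, which removes $O(q)$ blocks. The remaining mixers satisfy

$$\sum_l\sum_{\mathcal S\ni i}\hat g_l(\mathcal S)^2\le C_\beta\quad\text{for every }i. \tag{7}$$

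Next discard the blocks containing a mixer with $Eg_l^2>q^{-2/3}$. By eq. 7 there are $O(q^{5/3})$ of them. Finally, each set of two or more sources lies in at most one block. By Parseval's identity we may thus discard $O(q^{3/2})$ further blocks, after which all remaining blocks $Q$, their mixers $l$, and all probes $J$ satisfy

$$\max|g_l|=O(q^{-1/3}),\qquad\sum_{\mathcal S\subseteq Q,\ |\mathcal S|\ge2}\hat f_J(\mathcal S)^2\le q^{-3/2}. \tag{8}$$

By eq. 7 and Markov's inequality, we can choose $M=M(\beta)$ so that at least half of the original blocks remain and satisfy eq. 6. Keep only those.

*Step 2: choosing the edge and the conditioning set.* Choose uniformly a probe $J$, a parent $i$ of it, and a mixer child $l$ of $i$. Let $s_l,\kappa_l$ be the corresponding quantities of lemma 5. Consider $(v_{Ji}w_{li}s_l)_+$, counted as zero unless the block was kept and the pair is good. By lemma 5 its mean is at least $2$, whereas the mean of $v_{Ji}^2$ is at most $1$.

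So we may fix $J$ and $i$, and drop $J$ from the notation, so that

$$\frac1d\sum_{l\text{ kept and good}}(v_iw_{li}s_l)_+\ge v_i^2.$$

Here we used $d'\ge d/2$. Each $w_{li}s_l$ in this sum is $O(1)$. Adding mixers with positive terms one at a time produces a set $T$, of size at most $d$, with

$$v_i-\frac1d\sum_{l\in T}w_{li}s_l=O(1/q). \tag{9}$$

*Step 3: the conditional mean of the probe.* Let $\mu=E[\zeta|X_i,Y_T]=E[f|X_i,Y_T]$, and let

$$\tilde\chi_l=\chi_l-E[\chi_l|X_i]=\chi_l-w_{li}\xi_i/\sqrt d.$$

We claim that

$$\mu=\frac{v_i\xi_i}{\sqrt d}+\frac1d\sum_{l\in T}(s_l+\kappa_l\xi_i)\tilde\chi_l+\mathcal E,\qquad E\mathcal E^2=o(1/q). \tag{10}$$

Condition on $X_i$. The sets $Q\setminus i$, for $Q\ni i$, are disjoint. Together with their observed mixers they form independent groups, and all remaining sources form one more group. Since

$$P(Y_l=y|X)=P(Y_l=y)\big(1+\chi_l(y)g_l(X)\big), \tag{11}$$

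eq. 8 shows that within each group the ratio of posterior to prior is $1+O(q^{-1/3})$. Thus conditional expectation given a group's observations has norm $O(q^{-1/3})$ on mean-zero functions of its sources. It is zero for a group with no observations.

Decompose $f$ into orthogonal components according to the set of groups involved (the Efron–Stein decomposition). The images of these components under conditional expectation remain orthogonal. We treat them in turn.

- The constant component is $v_i\xi_i/\sqrt d$.
- The components involving two or more groups have images of total squared norm $O(q^{-4/3})$.
- The component of an observed block $Q$ differs from $\sum_{a\in Q\setminus i}\hat f(a)\xi_a$ by a function of squared norm $O(q^{-3/2})$, by eq. 8. The images of these differences contribute $O(q\cdot q^{-3/2}\cdot q^{-2/3})=o(1/q)$.

For the linear terms, Bayes' rule and eq. 11 give

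$$E[\xi_a|X_i,Y_T]=\frac1{\sqrt d}\sum_{l\in T:\,a\in Pa(l)}(w_{la}+w_{lia}\xi_i)\tilde\chi_l+O(q^{-2/3}).$$

The errors here have conditional mean zero and are independent across blocks. As $\sum_a\hat f(a)^2\le1$, their combined squared norm is $O(q^{-4/3})$. This proves eq. 10.

*Step 4: the edge is weak.* Put $\ell=\frac1d\sum_{l\in T}s_l\chi_l$, which is a function of $Y_T$ alone. By eqs. 9 and 10,

$$\mu-\ell=\frac{\xi_i}d\sum_{l\in T}\kappa_l\tilde\chi_l+\mathcal E+O(q^{-3/2}).$$

Given $X_i$, distinct $\tilde\chi_l$ have covariance $O(q^{-2/3})$ within a block, and zero otherwise. Since $|\kappa_l|\le\eta$,

$$E(\mu-\ell)^2\le\big(C_\beta\eta^2+o(1)\big)/d.$$

Given $X_i$, the r.v. $\ell$ has mean $O(q^{-1/2})$ and is a sum of $O(q)$ independent terms of size $O(1/q)$. Hence $E\ell^4=O(q^{-2})$. Let $\ell'=\ell$ when $|\ell|\max|\zeta|\le1/2$, and $\ell'=0$ otherwise. Then $E(\ell-\ell')^2=O(q^{-2})$.

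The law of the probe given $(X_i,Y_T)$ is $P(y)(1+\zeta(y)\mu)$. Conditional mutual information is at most the expected relative entropy from this law to any law depending only on $Y_T$. Take the latter to be $P(y)(1+\zeta(y)\ell')$, and bound relative entropy by $\chi^2$. This gives

$$I(X_i;Y_J|Y_T)\le2E(\mu-\ell')^2\le\big(C_\beta\eta^2+o(1)\big)/d.$$

The constant $C_\beta$ does not depend on $k,h,b$, so $\eta$ can be chosen at the outset with $C_\beta\eta^2<\beta$. For large $q$ this contradicts $IC_B\ge\beta/d$. Hence $IC^*(G)\le\beta/d\le\varepsilon/\Delta$. ∎

## 4 Discussion

The limit of $1/\Delta$ bits per edge gives the right order for all networks of bounded in-degree, and the right constant for complete networks. It does not give the right order in general. The two positive results rely on different mechanisms. In theorem 1 each edge dominates all competing paths and keeps its sign under every conditioning. In theorem 2 the dependence varies with the observed values, so that no choice of conditioning set removes it. The graphs of theorem 3 have too many competing paths for the first mechanism, while their mixers reveal too little for the second.

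We have not determined $IC^*(G)$ for every graph. In general it lies between $1/(1200\lambda^2)$ and $(\log2)/\Delta$, and our proof of theorem 3 gives no useful rate at which $\Delta\cdot IC^*$ tends to zero. It remains open whether some family of structures has $IC^*\le\Delta^{-1-c}$ for a fixed $c>0$.

## References

P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

E. Brenner and D. Sontag. SparsityBoost: A new scoring function for learning Bayesian network structure. In *UAI*, 2013.

J. Buzzi and L. Zambotti. Approximate maximizers of intricacy functionals. *Probab. Theory Related Fields*, 153, 2012.

H. Föllmer. A covariance estimate for Gibbs measures. *J. Funct. Anal.*, 46, 1982.

T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *FOCS*, 2006.

V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *STOC*, 2019.

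M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.*, 8, 2007.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.*, 7, 2006.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 41:436–463, 2013.

J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. In *UAI*, 2003.

O. Zuk, S. Margel, and E. Domany. On the number of samples needed to learn the correct structure of a Bayesian network. In *UAI*, 2006. arXiv:1206.6862.
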